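\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\norm}[1]{\|#1\|_2}

\begin{document}

\title{One inequality for the classical, generative and unified error bounds of PtyGenography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative prior can make an inverse problem less sensitive to noise, but it biases the solution. Aslan, van Leeuwen, Mosk and Salanevich quantified this with three error bounds, each proved separately. We obtain all three, with the same constants, by evaluating one inequality at two points. The whole proof uses minimality once and the triangle inequality three times, as often as the shortest earlier proof we know uses them for the generative bound alone. The argument also addresses a question of these authors about strong noise.
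\end{abstract}

\section{Introduction}

Detectors in ptychography and diffraction imaging record intensities only. Recovering an object from such data is the \emph{phase retrieval problem}, and when the data are noisy, prior knowledge of the object is valuable. Following the work of Bora et al.\ on compressed sensing~\cite{bora}, Hand, Leong and Voroninski~\cite{hand} encoded this knowledge as the range of a generative model.

In general, one observes $\y=\A(\f_0)+\eps$, where $\A\colon\CC^n\to\CC^m$ is a possibly non-linear measurement map, $\f_0$ is the unknown signal, and $\eps$ is noise. Write
\[
\rho(\f)=\norm{\A(\f)-\y}
\]
for the residual. Given a generative model $\Gen\colon\CC^k\to\CC^n$, Aslan et al.~\cite{aslan} compare the classical, generative and unified formulations
\begin{align}
&\min_{\f}\ \rho(\f)^2, \label{eq:classical}\\
&\min_{\z}\ \rho(\Gen(\z))^2, \label{eq:generative}\\
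&\min_{\z,\f}\ \rho(\f)^2+\lambda^2\norm{\Gen(\z)-\f}^2. \label{eq:unified}
\end{align}
Their main result, Lemmas 1--3 of~\cite{aslan}, bounds the error of each formulation in terms of the noise and the bias of the model. Their work is surveyed in~\cite[Sec.~5]{phasebook}, and penalties of the type~\eqref{eq:unified} are reviewed in~\cite{duff}.

Bounds for~\eqref{eq:generative} belong to the theory of instance optimal decoding~\cite{cohen,bourrier}. The closest earlier result is due to Keriven and Gribonval~\cite[Thm.~1(ii)]{keriven}. It treats residual minimization over an arbitrary set, and it gives the bounds for~\eqref{eq:classical} and~\eqref{eq:generative} more quickly than~\cite{aslan} does. A linear version that allows inexact minimization is~\cite[Lem.~4.3]{bora}. Neither result is stated for a penalized problem. The bound for~\eqref{eq:unified} has so far had its own proof, by comparison with the ground truth, as is customary for Tikhonov regularization (see, e.g., \cite{egger}).

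In this note, we replace these proofs by a single one. We regard~\eqref{eq:classical} and~\eqref{eq:generative} as the endpoints of~\eqref{eq:unified}, and we bound the distance from the reconstruction to an \emph{arbitrary} signal $\g$. A free comparison point is a familiar device, found in~\cite{keriven} and in statistical oracle inequalities. Letting it leave the range of $\Gen$ is what makes a second argument unnecessary.

Section~\ref{sec:error} contains the complete proof and compares it with the earlier ones. Sections~\ref{sec:bias} and~\ref{sec:noise} apply the same reasoning to bias detection and to strong noise. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} discusses the extent of the simplification.

\section{Reconstruction bounds}

In~\cite{aslan}, the maps $\A$, $\Gen$ and $\A\circ\Gen$ are bi-Lipschitz with constants $\alpha$, $\beta$ and $\gamma$. We need only the following part of that hypothesis: for all $\f,\f'\in\CC^n$ and $\z,\z'\in\CC^k$,
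\begin{equation}\label{eq:A}
\alpha^{-1}\norm{\f-\f'}\le\norm{\A(\f)-\A(\f')}\le\alpha\norm{\f-\f'},
\end{equation}
\begin{equation}\label{eq:G}
\begin{split}
\norm{\Gen(\z)-\Gen(\z')}&\le\beta\norm{\z-\z'}\\
&\le\beta\gamma\norm{\A(\Gen(\z))-\A(\Gen(\z'))}.
\end{split}
\end{equation}

We allow $\lambda\in[0,\infty]$, with the convention $\infty\cdot0=0$. For $\lambda=0$, problem~\eqref{eq:unified} is~\eqref{eq:classical}. For $\lambda=\infty$, its objective is finite exactly when $\f=\Gen(\z)$, so it is~\eqref{eq:generative}, with reconstruction $\tilde\f=\Gen(\tilde\z)$.

\subsection{Bounding the three errors at once}\label{sec:error}

Fix any $\z_0\in\CC^k$ and put
\[
\g_0=\Gen(\z_0),\quad b=\norm{\g_0-\f_0},\quad \sigma=\norm{\eps}=\rho(\f_0).
\]
When $\z_0$ minimizes $b$, the three bounds below are exactly Lemmas 1, 2 and 3 of~\cite{aslan}.

\begin{theorem}\label{thm:main}
Every minimizer $(\tilde\z,\tilde\f)$ of~\eqref{eq:unified} satisfies
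\[
\norm{\tilde\f-\f_0}\le
\begin{cases}
2\alpha\sigma, & \lambda=0,\\
(1+2\alpha\beta\gamma)\,b+2\beta\gamma\sigma, & \lambda=\infty,\\
\lambda\alpha b+2\alpha\sigma, & 0\le\lambda<\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
For any $\g\in\CC^n$, comparing $(\tilde\z,\tilde\f)$ with $(\z_0,\g)$ gives $\rho(\tilde\f)^2\le\rho(\g)^2+\lambda^2\norm{\g_0-\g}^2$. Since $\sqrt{s^2+t^2}\le s+t$ for $s,t\ge0$, we get
\begin{equation}\label{eq:key}
\begin{split}
\norm{\tilde\f-\g}&\le c\,\norm{\A(\tilde\f)-\A(\g)}
\le c\,\big(\rho(\tilde\f)+\rho(\g)\big)\\
&\le c\,\big(2\rho(\g)+\lambda\norm{\g_0-\g}\big).
\end{split}
\end{equation}
Here $c=\alpha$ is always admissible by~\eqref{eq:A}, and $c=\beta\gamma$ is admissible by~\eqref{eq:G} if $\tilde\f$ and $\g$ lie in the range of $\Gen$.

For $\lambda<\infty$, take $\g=\f_0$ and $c=\alpha$. Then~\eqref{eq:key} is the claim.

For $\lambda=\infty$, take $\g=\g_0$ and $c=\beta\gamma$. As $\rho(\g_0)\le\alpha b+\sigma$ by~\eqref{eq:A} and the triangle inequality,
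\[
\norm{\tilde\f-\f_0}\le b+\norm{\tilde\f-\g_0}\le b+2\beta\gamma(\alpha b+\sigma).\qedhere
\]
\end{proof}

\begin{remark}
The two choices of $\g$ explain the shape of the bounds. At $\f_0$, the bias is charged to the penalty, which produces the factor $\lambda$. At $\g_0$, the penalty vanishes and the bias acts as additional noise of size at most $\alpha b$.
\end{remark}

Table~\ref{tab:count} counts the steps written out in each proof of the full theorem. The middle row is the shortest proof we can assemble from earlier work.

\begin{table}[ht]
\caption{Steps in the proofs of Theorem~\ref{thm:main}. A three-term triangle inequality counts twice.}
\label{tab:count}
\centering
\begin{tabular}{lccc}
\hline
 & Separate & Uses of & Triangle\\
Proof & arguments & minimality & inequalities\\
\hline
\cite[Lem.~1--3]{aslan} & 3 & 3 & 7\\
\cite{keriven} with \cite[Lem.~3]{aslan} & 2 & 2 & 4\\
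This note & 1 & 1 & 3\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The intensity map $\A(\f)=|A\f|^2$ does not see a global phase, so it cannot satisfy~\eqref{eq:A} literally. If it is injective up to global phase, then it is bi-Lipschitz for the pseudometric $\|\f\f^*-\g\g^*\|_F$~\cite{balan}. The proof above uses only the pseudometric axioms for the distance between signals. As in~\cite{keriven}, it therefore applies unchanged when that distance is replaced throughout by a pseudometric.
\end{remark}

\subsection{Reading the bias from the residual}\label{sec:bias}

The first line of~\eqref{eq:key} does not use minimality, and $\rho$ is $\alpha$-Lipschitz by~\eqref{eq:A}. Hence every $\f\in\CC^n$ satisfies
\[
\alpha^{-1}|\rho(\f)-\sigma|\le\norm{\f-\f_0}\le\alpha\big(\rho(\f)+\sigma\big).
\]
The case $\f=\Gen(\tilde\z)$ gives the bias estimate of~\cite[Sec.~II-B]{aslan}.

\subsection{The unified approach under strong noise}\label{sec:noise}

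For $b>0$, the third bound in Theorem~\ref{thm:main} diverges as $\lambda\to\infty$, and it never shows the noise constant $\beta\gamma$. Remark~3 of~\cite{aslan} leaves open whether the choice $\lambda\propto\sigma$ brings the generative model into effect as $\sigma\to\infty$. Comparing with $\g_0$ at finite $\lambda$ shows that it does, in the sense of the error bound.

\begin{lemma}\label{lem:large}
Let $0<\lambda<\infty$, $\kappa=\beta\gamma$ and $r=\alpha b+\sigma$. Every minimizer $(\tilde\z,\tilde\f)$ of~\eqref{eq:unified} satisfies
\[
\norm{\tilde\f-\f_0}\le(1+2\alpha\kappa)\,b+2\kappa\sigma+\frac{(1+\alpha\kappa)^2\,r}{2\kappa\lambda^2}.
\]
\end{lemma}

\begin{proof}
Put $\tilde\g=\Gen(\tilde\z)$ and $d=\norm{\tilde\g-\tilde\f}$. Comparison with $(\z_0,\g_0)$ gives
\[
\rho(\tilde\f)^2+\lambda^2d^2\le\rho(\g_0)^2\le r^2.
\]
Using~\eqref{eq:G}, then $\rho(\tilde\g)\le\rho(\tilde\f)+\alpha d$, and then the Cauchy--Schwarz inequality, we find
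\begin{align*}
\norm{\tilde\f-\g_0}&\le d+\kappa\big(\rho(\tilde\g)+\rho(\g_0)\big)\\
&\le\kappa r+\kappa\rho(\tilde\f)+(1+\alpha\kappa)\,d\\
&\le\kappa r+r\sqrt{\kappa^2+(1+\alpha\kappa)^2/\lambda^2}.
\end{align*}
Now apply $\sqrt{\kappa^2+t}\le\kappa+t/(2\kappa)$ and add $b$.
\end{proof}

\begin{remark}
Let $\lambda=\tau\sigma$ with $\tau>0$ fixed. As $\sigma\to0$, Theorem~\ref{thm:main} bounds the error by $\alpha(2+\tau b)\sigma$, as observed in~\cite{aslan}. As $\sigma\to\infty$, Lemma~\ref{lem:large} bounds it by the generative bound plus $O(1/\sigma)$.
\end{remark}

\section{An explicit example}\label{sec:example}

Let $\Gen(z)=(z,0)$ and $\A(f_1,f_2)=(f_1,f_2/2)$, so that $\alpha=2$ and $\beta=\gamma=1$. Take $\f_0=(0,2)$, $\eps=(0,1)$ and $\z_0=0$. Then $b=2$, $\sigma=1$ and $\y=(0,2)$, and the solution of~\eqref{eq:unified} has
\[
\tilde\f=\Big(0,\frac{4}{1+4\lambda^2}\Big),\qquad
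\rho(\tilde\f)=\frac{8\lambda^2}{1+4\lambda^2}.
\]
The error stays bounded as $\lambda\to\infty$, in agreement with Lemma~\ref{lem:large}.

The example also shows why we keep $\rho(\g)$ intact in the comparison. The proof of~\cite[Lem.~3]{aslan} asserts that, for all $\z$ and $\f$,
\[
\rho(\tilde\f)^2\le\norm{\A(\f)-\A(\f_0)}^2+\lambda^2\norm{\Gen(\z)-\f}^2+\sigma^2.
\]
This omits a cross term. For $\lambda=1$ and $(\z,\f)=(\z_0,\g_0)$ it would read $64/25\le2$. The cross term vanishes at $\f=\f_0$, the only point used in~\cite{aslan}, so their conclusion is unaffected. A single proof, however, needs a comparison that is valid at both $\f_0$ and $\g_0$.

\section{Conclusion and discussion}\label{sec:conclusion}

The three error bounds of~\cite{aslan} follow, with their original constants, from inequality~\eqref{eq:key} evaluated at the ground truth and at its approximation in the model. No outside result is used.

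The simplification concerns the theorem as a whole. It is modest, because the earlier proofs were already elementary. Restricted to $\lambda=\infty$, our argument reduces to that of Keriven and Gribonval. Restricted to $\g=\f_0$, it reduces to the proof of~\cite[Lem.~3]{aslan} with the comparison corrected. We do not claim to shorten either of these in isolation. We show that they are one argument, which needs to be given only once.

As in~\cite{aslan}, Theorem~\ref{thm:main} and Lemma~\ref{lem:large} concern global minimizers. Whether a local method reaches a point of comparable objective value is a separate question.

\end{document}
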